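\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\argmax}{\operatorname{argmax}}

\title{Thompson Q-learning itself is Joint Differentially Private:\\
Whole Trajectories, Constant Privacy Loss and $\sqrt K$ Regret}
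\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) algorithms that explore by perturbing their value estimates already contain the kind of noise that a privacy mechanism would add. Lu, Gajane, Bai and Talebi showed that this noise makes Randomized Least Squares Value Iteration (RLSVI) joint differentially private, but only for rewards, and with a privacy parameter linear in the number of episodes $K$. We show that exploration noise alone can protect whole trajectories with a privacy parameter below one. We study Thompson Q-learning, a model-free counterpart of RLSVI. It adds one centered Gaussian to each Q-value, plays the largest sample and bootstraps from that sample. It uses no bonus, ensemble, clipping or private counter. With a single choice of the variance, polylogarithmic in $K$, we prove that it is $(1/(H\sqrt S),\delta)$-joint differentially private for arbitrary users and has regret $\tilde O(H^4S\sqrt{AK})$ in every tabular MDP with $S$ states, $A$ actions and horizon $H$. To our knowledge, the regret bound is also the first for Q-learning with a single centered posterior sample, with or without privacy.
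\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), each episode is an interaction with a person. The states may be a patient's symptoms, the actions treatments and the rewards clinical outcomes. What the agent learns from one patient changes how it treats later ones, so its decisions can disclose that patient's record. Differential privacy (DP) \cite{dmns} limits such disclosure. A useful agent has to react to the current user's own state \cite{shariff}, so the usual requirement in RL is joint differential privacy (JDP) \cite{kearns,vietri}: the actions given to all other users must depend only weakly on any one user. Existing JDP algorithms for tabular MDPs add noise to their counts and then enlarge an exploration bonus to compensate \cite{vietri,chowdhury,qiao}.

Randomized exploration suggests that one source of noise could serve both purposes. Lu, Gajane, Bai and Talebi \cite{lu} took up this idea for Randomized Least Squares Value Iteration (RLSVI) \cite{osband,russo}. They proved that it is $(\varepsilon,\delta)$-JDP with
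\[
\varepsilon=\frac{2AK}{H^2\log(2HSA)}+2\sqrt{\frac{2AK\log(1/\delta)}{H^2\log(2HSA)}} .
\]
This parameter exceeds one long before the regret bound of RLSVI becomes nontrivial. Moreover, only rewards are protected, since neighboring users are assumed to have the same states and actions. Lu et al.\ leave the protection of states, and the analysis of other randomized algorithms, as open problems. The question behind both is whether the exploration noise of any provably efficient RL algorithm gives the protection expected of a private algorithm: $\varepsilon\le1$, for a user's whole trajectory, over the whole run.

In this work, we answer this question positively. We consider Thompson Q-learning (Algorithm~\ref{alg}), which perturbs Q-values as RLSVI does but updates them incrementally along the observed trajectory. Our main result (Corollary~\ref{cor:main}) is that, for a single tuning,
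\[
\text{the algorithm is }\Big(\frac1{H\sqrt S},\,\delta\Big)\text{-JDP}
\qquad\text{and}\qquad
\Regret(K)=\tilde O\big(H^4S\sqrt{AK}\big).
\]
Neighboring users may differ in all of their states and rewards. The regret has the same dependence on $S$, $A$ and $K$ as the bound for clipped RLSVI in \cite{acj}. If the noise is shifted upwards by one standard deviation, the same proofs give $(\varepsilon,\delta)$-JDP with regret $\tilde O(H^3\sqrt{SAK}/\varepsilon)$ for every $\varepsilon\le1$.

Both proofs use one property of the algorithm: \emph{a sample is passed to the previous step only when its action is played, and playing the action increases its count.} For privacy, this lets us charge a user once per later play of each entry that the user touched, with charges that decay. For regret, it means that each underestimate is passed on at most once, so errors cannot be amplified exponentially along the horizon.

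\subsection{Related work}

RLSVI is developed in \cite{osband}. Its worst-case regret is $\tilde O(H^3S^{3/2}\sqrt{AK})$ \cite{russo}. Clipping improves this to $\tilde O(H^{5/2}S\sqrt{AK})$ \cite{acj}, and a single shared seed gives the minimax rate \cite{xiong}. On the model-free side, acting on sampled Q-values goes back to \cite{dearden}, and bootstrapping from the action taken is the SARSA rule \cite{rummery}. The regret bounds known for randomized Q-learning build optimistic targets from a maximum over an ensemble \cite{tiapkin} or over repeated samples \cite{psql}. The closest algorithm to ours is the plain single-sample variant in \cite{psql}, which performs well in experiments there but is left without an analysis. Ours has a larger variance and a prior pseudo-count. We take the step size, and the way it controls overestimation, from \cite{jin}.

For bandits, \cite{ou} proved that Gaussian Thompson sampling is private as it stands, with a loss polynomial in the number of rounds. An earlier note \cite{tossou} states a polylogarithmic loss, and \cite{hu} improves the trade-off of \cite{ou} by limiting the number of samples drawn. These works protect rewards in problems without states. The privacy of vanilla policy optimization for contextual bandits is studied in \cite{attias}. For tabular MDPs with added privacy noise, DP-UCBVI \cite{qiao} is $\varepsilon$-JDP with regret $\tilde O(\sqrt{H^3SAK}+S^2AH^3/\varepsilon)$.

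Paying only for outputs that exceed a threshold is the idea of the sparse vector technique \cite{dr} and, in general form, of target charging \cite{cohenlyu}. Lemma~\ref{lem:step} is an exponential-moment version of that idea in which the charges may vary. We compose it through a supermartingale, as is done for R\'enyi filters \cite{feldman}.

\section{Models and preliminaries}

We write $[N]=\{1,\dots,N\}$ and $u^+=\max\{u,0\}$. The standard normal distribution function is $\Phi$. The symbols $C,C_1,C_2,c$ and the notation $O(\cdot)$ stand for absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(2SAHK/\delta)$.

\subsection{Markov decision processes and value functions}

A finite-horizon MDP has a state space $\Ss$ of size $S$, an action space $\A$ of size $A$, a horizon $H$ and an initial state $s_1$. We call $x=(h,s,a)\in[H]\times\Ss\times\A$ an \emph{entry}. Taking action $a$ in state $s$ at step $h$ produces a reward $r\in[0,1]$ and a next state $s'$, drawn from an unknown law that depends only on $x$.

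Let $V_h^\pi(s)$ be the expected reward that policy $\pi$ collects from step $h$ on, starting in $s$. The optimal values lie in $[0,H]$ and satisfy
\[
Q^\star(x)=\E\big[r+V^\star_{h+1}(s')\mid x\big],\qquad V_h^\star(s)=\max_aQ^\star(h,s,a),\qquad V^\star_{H+1}=0 .
\]
We fix a deterministic policy $\pi^\star$ attaining these maxima.

\subsection{Episodic reinforcement learning}

The agent plays $K$ episodes. In episode $k$ it follows a possibly randomized policy $\pi^k$, visits the entries $x_h^k=(h,s_h^k,a_h^k)$ and receives the rewards $r_h^k$. We write $N^k(x)$ for the number of visits to $x$ before episode $k$. With $\E_k$ denoting expectation given the first $k-1$ episodes, the regret is
\begin{equation}\label{eq:regret}
\Regret(K)=\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big)
=\sum_{k=1}^K\E_k\sum_{h=1}^H\big(V_h^\star(s_h^k)-Q^\star(x_h^k)\big).
\end{equation}
The second equality follows by telescoping the Bellman equation.

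\subsection{Differential privacy under episodic RL}

As in \cite{vietri}, a \emph{user} specifies an initial state and, for every sequence of at most $H$ actions, the resulting reward in $[0,1]$ and next state. Episode $k$ is played with user $u_k$. For privacy the users are arbitrary, and they need not come from an MDP. For $U=(u_1,\dots,u_K)$, let $\M_{-j}(U)$ be the actions that agent $\M$ gives to all users except the $j$-th.

\begin{definition}[Joint differential privacy \cite{kearns,vietri}]
An agent $\M$ is $(\varepsilon,\delta)$-JDP if, for all $j$, all $U,U'$ that differ only in the $j$-th user and all events $E$,
\[
\PP[\M_{-j}(U)\in E]\le e^\varepsilon\,\PP[\M_{-j}(U')\in E]+\delta .
\]
\end{definition}

\begin{remark}
We place no restriction on the two versions of user $j$. They may visit different states and receive different actions, so neighboring runs have different counts and different noise variances.
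\end{remark}

We will use the following standard fact, obtained by splitting $E$ according to the size of the likelihood ratio.

\begin{lemma}[From privacy loss to DP]\label{lem:tail}
If $P\big(\log\frac{dP}{dP''}>\varepsilon\big)\le\delta$, then $P(E)\le e^\varepsilon P''(E)+\delta$ for every event $E$.
\end{lemma}

\section{Thompson Q-learning is joint differentially private}\label{sec:privacy}

The analysis in \cite{lu} treats the whole perturbed Q-table as public and applies the billboard lemma \cite{hsu}. That route cannot give a bounded loss here, because many fresh samples of a rarely played entry reveal its mean. We instead reveal only the chosen action and its sample at each step of each other user. These determine all later updates, so one user affects only the entries on their own trajectory. We first bound this effect (Lemmas~\ref{lem:sens} and~\ref{lem:gauss}). We then show that an entry is charged only when it is played (Lemma~\ref{lem:step}), and finally we compose over the run (Theorem~\ref{thm:privacy}).

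\paragraph{Notation for step sizes and noise}
Fix $\delta\in(0,1)$ and set
\[
\iota=80\log(2SAHK/\delta),\qquad L=\sqrt\iota,\qquad \nu=e^{-\iota/8}=\Big(\frac{\delta}{2SAHK}\Big)^{10}.
\]
The tuning parameter is an integer $\lambda\ge1$, which acts as a prior pseudo-count. The step sizes and noise variances are
\begin{equation}\label{eq:param}
\alpha_n=\frac{H+1}{H+n+\lambda},\qquad \sigma_n^2=\frac{\lambda/\iota}{n+\lambda}.
\end{equation}
Thus $\lambda/\iota$ plays the role of the variance parameter $\beta$ of RLSVI. For $1\le i\le n$, put $\alpha_n^i=\alpha_i\prod_{l=i+1}^n(1-\alpha_l)$, and put $\alpha_n^0=\prod_{l=1}^n(1-\alpha_l)$.

\paragraph{Implementation details}
The algorithm stores one estimate and one count per entry. Our main case is $m=0$, in which the noise is centered. We also carry along the case $m=1$, which needs no extra work.

\begin{algorithm}[H]
\caption{Thompson Q-learning for tabular MDP}\label{alg}
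\KwIn{$K,H,S,A,\delta$, pseudo-count $\lambda$, shift $m\in\{0,1\}$.}
\textbf{Initialize:} $Q(x)=H$ and $N(x)=0$ for every entry $x$\;
\For{$k=1,\dots,K$}{
 \For{$h=1,\dots,H$}{
  Observe $s_h^k$\;
  For each $a$, with $x=(h,s_h^k,a)$ and a fresh $Z\sim\mathcal N(0,1)$, set $\tilde Q(a)=Q(x)+\sigma_{N(x)}(Z+m)$\;
  Play $a_h^k=\argmax_a\tilde Q(a)$, record $v_h^k=\max_a\tilde Q(a)$ and observe $r_h^k$\;
 }
 \For{$h=1,\dots,H$}{
  Set $x=x_h^k$ and $N(x)\leftarrow N(x)+1$\;
  $Q(x)\leftarrow(1-\alpha_{N(x)})\,Q(x)+\alpha_{N(x)}\,(r_h^k+v_{h+1}^k)$, where $v_{H+1}^k=0$\;
 }
}
\end{algorithm}

We call $r_h^k+v_{h+1}^k$ the \emph{target}. If $z_1,z_2,\dots$ are the successive targets of $x$, its estimate after $n$ visits is
\begin{equation}\label{eq:weights}
Q^n(x)=\alpha_n^0H+\sum_{i=1}^n\alpha_n^iz_i,\qquad\text{where }\sum_{i=0}^n\alpha_n^i=1 .
\end{equation}
The next two lemmas are elementary and are proved in the appendix. The first is a shifted form of \cite[Lemma 4.1]{jin}.

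\begin{lemma}\label{lem:alpha}
For $1\le i\le n$ we have $\alpha_n^i\le\alpha_n\le 2H/(n+\lambda)$. For $i\ge1$ we have $\sum_{n\ge i}\alpha_n^i\le1+1/H$.
\end{lemma}

\begin{lemma}\label{lem:range}
Call a draw $Z$ \emph{moderate} if $|Z|\le L-1$. A draw fails to be moderate with probability at most $2\nu$. For any users, as long as all draws are moderate, every perturbation satisfies $|\sigma_n(Z+m)|\le L\sigma_n\le1$, and all estimates, samples and targets lie in $[-H,3H]$.
\end{lemma}

One additional visit changes an estimate directly. It also changes the step size of every later update. The following lemma accounts for both effects.

\begin{lemma}[Sensitivity]\label{lem:sens}
Take two copies of an entry with the same estimate and the same count $n_0$. Each copy receives at most one update of its own. Both then receive the same $n-n_0$ further targets. If the starting estimate and all targets lie in $[-H,3H]$, the two final estimates differ by at most
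\[
\Delta_n=8H\alpha_{n+1}^{n_0+1}+8\alpha_{n+1}.
\]
Moreover, $\Delta_n\le32H^2/(n+\lambda)$ and $\sum_{n=n_0}^K(n+\lambda)\Delta_n^2=O(H^3\iota)$.
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to compare a copy with an update of its own to a copy $Q^\circ$ without one, and to show that their difference $e_n$ satisfies $|e_n|\le\Delta_n/2$. Initially $|e_{n_0}|\le4H\alpha_{n_0+1}$. A common target $z$ is applied with step size $\alpha_{n+1}$ in the first copy and $\alpha_n$ in the second. Hence
\[
e_n=(1-\alpha_{n+1})e_{n-1}+(\alpha_n-\alpha_{n+1})(Q^\circ-z),
\]
where $Q^\circ$ is the value before the update and $|Q^\circ-z|\le4H$. The bound follows by induction from $(1-\alpha_{n+1})\alpha_n^{n_0+1}=\alpha_{n+1}^{n_0+1}$ and
\[
(1-\alpha_{n+1})\alpha_n+H(\alpha_n-\alpha_{n+1})
=\alpha_{n+1}\Big(\frac{n+\lambda}{H+n+\lambda}+\frac{H}{H+n+\lambda}\Big)=\alpha_{n+1}.
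\]
Lemma~\ref{lem:alpha} gives $\Delta_n\le16H\alpha_{n+1}\le32H^2/(n+\lambda)$. It also gives
\[
\sum_{n=n_0}^K(n+\lambda)\Delta_n^2\le256H^3\sum_{n\ge n_0}\alpha_{n+1}^{n_0+1}+512H^2\sum_{n=0}^K\frac1{n+\lambda}=O(H^3\iota).\qedhere
\]
\end{proof}

Two different Gaussians have an unbounded likelihood ratio, but a negligible change in the tails removes this difficulty. The calculation is in the appendix.

\begin{lemma}\label{lem:gauss}
Let $f,f'$ be the densities of $Q+\sigma(Z+m)$ and $Q'+\sigma'(Z+m)$, where $|Q-Q'|\le\Delta_n$ and $\sigma,\sigma'\in\{\sigma_n,\sigma_{n+1}\}$. Put
\begin{equation}\label{eq:eta}
\eta_n=\frac{8\iota}{n+\lambda}+6\iota\,\Delta_n\sqrt{\frac{n+\lambda}{\lambda}} .
\end{equation}
If $\eta_n\le1$, there is a density $f''$ within total variation distance $4\nu$ of $f'$ such that $|\log(f/f'')|\le\eta_n$ everywhere.
\end{lemma}

We now consider a single step. The sample $X$ of an entry is revealed if it exceeds the largest competing sample $t$. Otherwise only the event $X\le t$ is revealed. The second inequality below says that a charge made only in the first case pays for both.

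\begin{lemma}[Single step]\label{lem:step}
Let $f,f''$ be positive densities with $|\log(f/f'')|\le\eta$ and distribution functions $F,F''$. Fix $t\in[-\infty,\infty)$. Let $X\sim f$, $I=\one\{X>t\}$, $p=\E I$ and
\[
\ell=\log\frac{f(X)}{f''(X)}\ \text{ if }I=1,\qquad \ell=\log\frac{F(t)}{F''(t)}\ \text{ if }I=0 .
\]
If $\theta\ge1$ and $\theta\eta\le1/8$, then
\[
\E\,e^{\theta\ell}\le1+6\theta^2\eta^2p\qquad\text{and}\qquad\E\,e^{\theta\ell-16\theta^2\eta^2I}\le1-6\theta^2\eta^2p .
\]
\end{lemma}

\begin{proof}
The likelihood ratio $R=e^{-\ell}$ has mean one and lies in $[e^{-\eta},e^\eta]$. Put $\gamma=e^\eta-1$, so that $|R-1|\le\gamma$. On $\{I=0\}$ the ratio is a constant $R_0$, and $\E R=1$ gives
\[
(1-p)\,|R_0-1|=\big|\E[(R-1)I]\big|\le\gamma p .
\]
Therefore $\E(R-1)^2\le2\gamma^2p\le3\eta^2p$. On $[e^{-\eta},e^\eta]$, the second derivative of $R\mapsto R^{-\theta}$ is at most $2\theta^2e^{3\theta\eta}\le4\theta^2$. Hence
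\[
R^{-\theta}\le1-\theta(R-1)+2\theta^2(R-1)^2,
\]
and taking expectations proves the first inequality.

Let $u=16\theta^2\eta^2\le1/4$. Including the charge lowers the expectation by
\[
(1-e^{-u})\,\E[e^{\theta\ell}I]\ge\tfrac78u\cdot\tfrac78p\ge12\theta^2\eta^2p ,
\]
which proves the second inequality.
\end{proof}

We can now compose over all steps and episodes.

\begin{theorem}\label{thm:privacy}
Let $\varepsilon\in(0,1]$ and $m\in\{0,1\}$. If $\lambda\ge C_1H^4\iota^4/\varepsilon^2$, then Algorithm~\ref{alg} is $(\varepsilon,\delta)$-JDP. This remains true if every user $k$ is also shown the samples $v_1^k,\dots,v_H^k$.
\end{theorem}

\begin{proof}
Let $U,U'$ differ in user $j$. For the analysis, project every target onto $[-H,3H]$. By Lemma~\ref{lem:range}, this changes the law of each run by at most $2AHK\nu$ in total variation.

\emph{Conditioning.} The first $j-1$ episodes have the same law in both runs, so fix a common realization of them. Fix also an arbitrary realization of episode $j$ under $U$ and an arbitrary one under $U'$. Let $P$ and $P'$ be the resulting conditional laws of the \emph{transcript} $(a_h^k,v_h^k)_{k>j,\,h\in[H]}$. It suffices to compare $P$ with $P'$, because the comparison can then be integrated over the realizations that we fixed.

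Let $\X_1$ be the set of entries visited in episode $j$ under $U$, and let $\X_2$ be the set of those visited only under $U'$. Each of these sets contains at most one entry for each step $h$. A prefix of the transcript determines the states and rewards of the later users, and hence their targets, in the same way in both runs. So both tables are deterministic functions of the prefix, and they agree outside $\X_1\cup\X_2$.

For $x\in\X_1\cup\X_2$, let $n$ be the number of visits made to $x$ so far by users other than $j$. The two counts of $x$ lie in $\{n,n+1\}$, and its two estimates differ by at most the quantity $\Delta_n$ of Lemma~\ref{lem:sens}. Let $\eta_n(x)$ be the corresponding value of \eqref{eq:eta}. By Lemma~\ref{lem:sens},
\[
\eta_n(x)=O\Big(\frac{H^2\iota}{\lambda}\Big),\qquad
\Gamma_i:=\sum_{x\in\X_i}\ \sum_{n=N^j(x)}^{K}\eta_n(x)^2=O\Big(\frac{H^4\iota^3}{\lambda}\Big)\quad(i=1,2).
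\]
Set $\theta=4\iota/\varepsilon$. For $C_1$ large enough, these bounds give
\begin{equation}\label{eq:budget}
\theta\,\eta_n(x)\le\tfrac18\qquad\text{and}\qquad16\theta^2\Gamma_i\le\iota .
\end{equation}

\emph{Factorizing the loss.} Let $P''$ be the law of the transcript of the second run when every sample of an entry in $\X_1\cup\X_2$ is drawn from the density $f''$ of Lemma~\ref{lem:gauss}, computed from the current prefix. There are at most $2HK$ such samples, so $P''$ is within $8HK\nu$ of $P'$ in total variation.

If the samples at a step have densities $f_a$ and distribution functions $F_a$, the output $(a,v)$ has density $f_a(v)\prod_{b\ne a}F_b(v)$. The factors that belong to entries outside $\X_1\cup\X_2$ cancel in the likelihood ratio. Consequently
\[
\log\frac{dP}{dP''}=\Lambda_1+\Lambda_2 .
\]
Here $\Lambda_i$ is a sum over the steps at which an entry $x\in\X_i$ is sampled. Such a step contributes $\log(f(v)/f''(v))$ if $x$ is played and $\log(F(v)/F''(v))$ otherwise, where $f,f'',F,F''$ refer to $x$.

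\emph{Composition.} Fix $i$ and work under $P$. At any step, at most one entry $x\in\X_i$ is sampled. Condition on the prefix and on the samples of the other actions, and let $t$ be their maximum. If $x$ is not played then $v=t$, so the contribution of the step is exactly the variable $\ell$ of Lemma~\ref{lem:step}, with $\eta=\eta_n(x)$. By that lemma, the running product of the factors
\[
\exp\big(\theta\ell-16\theta^2\eta_n(x)^2\,\one\{x\text{ is played}\}\big)
\]
is a supermartingale. Playing $x$ increases $n$, so each pair $(x,n)$ is charged at most once. The total charge is therefore at most $16\theta^2\Gamma_i$ on every transcript. By \eqref{eq:budget}, $\E_Pe^{\theta\Lambda_i}\le e^\iota$, and Markov's inequality gives
\[
P(\Lambda_i>\varepsilon/2)\le e^{\iota-\theta\varepsilon/2}=e^{-\iota}\le\nu .
\]

Lemma~\ref{lem:tail} now yields $P(E)\le e^\varepsilon P''(E)+2\nu$ for every $E$. Passing back from $P''$ to $P'$ and undoing the projection, the additive term becomes at most
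\[
2\nu+8eHK\nu+2(1+e)AHK\nu\le32AHK\nu\le\delta .\qedhere
\]
\end{proof}

\begin{remark}
The proof uses only that the states and rewards of the other users are determined by their own past outputs. It therefore also covers users who collude and choose their responses adaptively.
\end{remark}

Theorem~\ref{thm:privacy} gives $\varepsilon=\tilde O(H^2/\sqrt\lambda)$. The next result, proved in the appendix, shows that the dependence on $\lambda$ is sharp.

\begin{proposition}\label{prop:tight}
Let $H=S=1$, $A=2$, $m=0$ and $K>\lambda\ge\iota$. If Algorithm~\ref{alg} is $(\varepsilon,\delta)$-JDP with $\varepsilon\le1$, then $\varepsilon+\delta\ge c\sqrt{\iota/\lambda}$.
\end{proposition}

\section{Thompson Q-learning explores efficiently}\label{sec:regret}

We now assume that the users come from an MDP. The usual analysis of Q-learning \cite{jin} keeps every estimate above $Q^\star$, which is not possible with centered noise. We show instead that no estimate falls below $Q^\star$ by more than a small fraction of its own noise level.

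The difficulty is that an entry inherits the errors of its successors. These can have $S$ times fewer visits, so an entry-by-entry induction loses a factor $\sqrt S$ at every step. We first show that an error is inherited only when the optimal action is played (Lemma~\ref{lem:option}). We then track weighted averages over episodes, which loses the factor $\sqrt S$ only once (Lemma~\ref{lem:deficit}). The regret bound follows (Theorem~\ref{thm:regret}).

\paragraph{Notation for deficits}
Let $D^n(x)=(Q^\star(x)-Q^n(x))^+$ be the \emph{deficit} of $x$ after $n$ visits. Let $\G_k$ be the event that all draws before episode $k$ were moderate and that
\begin{equation}\label{eq:inv}
D^n(x)\le\frac{\sigma_n}{6L}\qquad\text{for every entry $x$, with }n=N^k(x).
\end{equation}
This event is determined by the first $k-1$ episodes. For $m=0$ define
\[
d_h^k=\one\{a_h^k=\pi_h^\star(s_h^k)\}\;D^{N^k(x_h^k)}(x_h^k),\qquad d_{H+1}^k=0 .
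\]
For $m=1$ define $d_h^k=0$. Throughout this section we assume
\begin{equation}\label{eq:lambda}
\lambda\ge C_2H^6S\iota^3\ \text{ if }m=0,\qquad\lambda\ge C_2H^3\iota^3\ \text{ if }m=1 .
\end{equation}

If the optimal action is underestimated and is not played, some other sample was larger than its own. The next lemma shows that this excess covers the deficit on average.

\begin{lemma}\label{lem:option}
On $\G_k$, conditionally on everything that precedes the draws at step $h$ of episode $k$,
\[
\E\big[V_h^\star(s_h^k)-v_h^k-d_h^k\big]\le\nu .
\]
\end{lemma}

\begin{proof}
Let $Q$, $\sigma$ and $D$ be the estimate, noise level and deficit of the action $\pi_h^\star(s_h^k)$. Then $V_h^\star(s_h^k)\le Q+D$ and $D\le\sigma/(6L)\le1$. If $m=1$, then $\E v_h^k\ge Q+\sigma$ and we are done.

Let $m=0$. If $A=1$, then $\E v_h^k=Q$ and $d_h^k=D$, and we are again done. Otherwise condition also on the largest competing sample, and write it as $Q+\sigma y$. The optimal action is played with probability $1-\Phi(y)$, and
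\[
\E v_h^k=Q+\sigma\,\E\max\{Z,y\}=Q+\sigma\psi(y),\qquad\psi(y)=\int_{-\infty}^y\Phi(u)\,du .
\]
The expectation in the lemma is thus at most $D\Phi(y)-\sigma\psi(y)$.

If $y<-L$, this is at most $\Phi(-L)\le\nu$. Suppose $y\ge-L$. The standard Mills ratio bound $(\log\Phi)'(u)\le(-u)^++1$ shows that $\Phi(u)\ge\Phi(y)/e$ for $u\in[y-\frac1{L+2},y]$. Hence
\[
\psi(y)\ge\frac{\Phi(y)}{e(L+2)}\ge\frac{\Phi(y)}{6L},
\]
and $D\Phi(y)-\sigma\psi(y)\le0$.
\end{proof}

To apply concentration, define for $0\le h\le H$
\[
\xi_h^k=\big(Q^\star(x_h^k)-r_h^k-v_{h+1}^k-d_{h+1}^k\big)\,\one\{\G_k\}\,\one\{\text{the draws at step $h+1$ of episode $k$ are moderate}\}.
\]
For $h=0$ we read $Q^\star(x_0^k)-r_0^k$ as $V_1^\star(s_1)$, and for $h=H$ the last indicator is one. We claim that
\begin{equation}\label{eq:xi}
|\xi_h^k|\le4H,\qquad\E\big[\xi_h^k\mid\text{history up to the choice of }a_h^k\big]\le1/K ,
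\end{equation}
where for $h=0$ we condition on the earlier episodes. The first bound follows from Lemma~\ref{lem:range}. Without the last indicator, the conditional mean is at most $\nu$, by the Bellman equation and Lemma~\ref{lem:option}. On $\G_k$, the first factor has absolute value at most $5H$ plus the largest absolute perturbation, so its second moment is at most $36H^2A$. By the Cauchy--Schwarz inequality, the last indicator changes the mean by at most $6H\sqrt A\cdot\sqrt{2A\nu}$. The two terms add up to at most $1/K$.

\begin{lemma}\label{lem:deficit}
Assume \eqref{eq:lambda} and $\lambda\le K$. With probability at least $1-3SAHK\nu$, all of the events $\G_1,\dots,\G_{K+1}$ hold.
\end{lemma}

\begin{proof}
For an entry $x$ at step $h$, let $k_i(x)$ be the episode of its $i$-th visit. Fix $x$ and $n\le K$, and apply the Azuma--Hoeffding inequality along these stopping times, taking a term to be zero if the visit does not occur. Lemma~\ref{lem:alpha} gives $\sum_{i=1}^n(\alpha_n^i)^2\le2H/(n+\lambda)$. So by \eqref{eq:xi}, with probability at least $1-e^{-\iota}$,
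\begin{equation}\label{eq:azuma}
\sum_{i=1}^n\alpha_n^i\,\xi_h^{k_i(x)}\le\frac1K+8\sqrt{\frac{H^3\iota}{n+\lambda}}\le\frac b{\sqrt{n+\lambda}},\qquad b:=10\sqrt{H^3\iota}.
\end{equation}
With probability at least $1-3SAHK\nu$, this holds for all $x$ and $n$, and all draws are moderate. The rest of the proof is deterministic on this event.

The event $\G_1$ holds because $Q^0=H\ge Q^\star$. Suppose that $\G_1,\dots,\G_{k_0}$ hold. By \eqref{eq:weights} and \eqref{eq:azuma}, for every entry $x$ at step $h$ and every $n\le N^{k_0+1}(x)$,
\begin{equation}\label{eq:rec}
D^n(x)\le\frac b{\sqrt{n+\lambda}}+\sum_{i=1}^n\alpha_n^i\,d_{h+1}^{k_i(x)} .
\end{equation}
We must bound this by $\sigma_n/(6L)=\sqrt\lambda/(6\iota\sqrt{n+\lambda})$. For $m=1$ the sum vanishes and \eqref{eq:lambda} suffices. From now on let $m=0$.

Call nonnegative weights $(\mu_k)_{k\le k_0}$ \emph{$\rho$-spread} if $\sum_k\mu_k\le1$ and $\max_k\mu_k\le\rho$. We claim that for every step $h$ and every $\rho$-spread $\mu$, there is a $(1+1/H)\rho$-spread $\mu'$ with
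\begin{equation}\label{eq:transport}
\sum_k\mu_kd_h^k\le3b\sqrt{S\rho}+\sum_k\mu'_kd_{h+1}^k .
\end{equation}
Let $\mathcal K$ be the set of episodes $k\le k_0$ with $a_h^k=\pi_h^\star(s_h^k)$, and let $n_k=N^k(x_h^k)$. Only these episodes contribute to the left side. Each of them increases the count of the optimal action in its state, so \emph{the pairs $(s_h^k,n_k)$ with $k\in\mathcal K$ are distinct}. Apply \eqref{eq:rec} to $d_h^k=D^{n_k}(x_h^k)$ for each $k\in\mathcal K$, and treat its two terms separately.

For the first term, note that at most $S$ episodes in $\mathcal K$ share a value of $n_k$. Splitting according to whether $n_k+1\le T:=1/(S\rho)$ gives
\[
\sum_{k\in\mathcal K}\frac{\mu_k}{\sqrt{n_k+\lambda}}\le S\rho\sum_{1\le l\le T}\frac1{\sqrt l}+\frac1{\sqrt T}\le3\sqrt{S\rho}.
\]
For the second term, suppose that episode $k'$ makes the $i$-th visit to an entry $x$ at step $h$. The coefficient of $d_{h+1}^{k'}$ is
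\[
\mu'_{k'}=\sum_{k\in\mathcal K:\ k>k',\ x_h^k=x}\mu_k\,\alpha_{n_k}^i\le\rho\sum_{n\ge i}\alpha_n^i\le(1+1/H)\rho .
\]
Also $\sum_{k'}\mu'_{k'}=\sum_{k\in\mathcal K}\mu_k\sum_{i=1}^{n_k}\alpha_{n_k}^i\le1$. This proves \eqref{eq:transport}.

The weights $\alpha_n^i$ in \eqref{eq:rec} are $\rho$-spread with $\rho=2H/(n+\lambda)$. Apply \eqref{eq:transport} at steps $h+1,\dots,H$, and use $(1+1/H)^H\le e$ and $d_{H+1}^k=0$. This gives
\[
D^n(x)\le\frac b{\sqrt{n+\lambda}}+3Hb\sqrt{\frac{2eSH}{n+\lambda}}\le\frac{80H^3\sqrt{S\iota}}{\sqrt{n+\lambda}} .
\]
By \eqref{eq:lambda} with $C_2=480^2$, the right side is at most $\sigma_n/(6L)$. Hence $\G_{k_0+1}$ holds.
\end{proof}

\begin{theorem}\label{thm:regret}
Assume \eqref{eq:lambda}. In every MDP, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Regret(K)=O\big(H\sqrt{\lambda SAK}\big).
\]
\end{theorem}

\begin{proof}
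Put $B=\sqrt{\lambda SAK}$. If $K<\lambda SA$, then $\Regret(K)\le HK\le HB$. So assume $K\ge\lambda SA$, which implies $\lambda SA\le B$ and $\lambda\le K$. Write $Q_h^k$ for the estimate of $x_h^k$ at the start of episode $k$, and define the following sums over $k\in[K]$:
\begin{align*}
G_h&=\sum_k\big(V_h^\star(s_h^k)-Q^\star(x_h^k)\big),&
Y_h&=\sum_k\big(v_h^k-V_h^\star(s_h^k)\big),&
W_h&=\sum_k\big(v_h^k-Q_h^k\big),\\
E_h&=\sum_k\big(Q_h^k-Q^\star(x_h^k)\big),&
M_h&=\sum_k\big(r_h^k+V^\star_{h+1}(s^k_{h+1})-Q^\star(x_h^k)\big).
\end{align*}
Then $G_h\ge0$, $Y_{H+1}=0$ and
\begin{equation}\label{eq:G}
G_h=E_h+W_h-Y_h .
\end{equation}

We work on the event of Lemma~\ref{lem:deficit}. By the Azuma--Hoeffding inequality, \eqref{eq:regret} and \eqref{eq:xi}, we may also assume that
\[
|M_h|=O(H\sqrt{K\iota})\ \text{ for all }h,\qquad
\sum_k\xi_0^k\le O(H\sqrt{K\iota}),\qquad
\Regret(K)\le\sum_hG_h+O(H^2\sqrt{K\iota}).
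\]
The total failure probability is at most $(3SAHK+2H+2)\nu\le\delta$. Note that $H\sqrt{K\iota}\le B$.

\emph{The noise and the first step.} Summing over the entries $x$ at step $h$ and using the Cauchy--Schwarz inequality,
\[
\sum_kL\sigma_{N^k(x_h^k)}\le\sum_x\ \sum_{n<N^{K+1}(x)}\sqrt{\frac\lambda{n+1}}\le2B .
\]
Hence $|W_h|\le2B$ by Lemma~\ref{lem:range}, and $\sum_kd_1^k\le2B$ by \eqref{eq:inv}. It follows that
\[
-Y_1=\sum_k(\xi_0^k+d_1^k)\le O(B).
\]

\emph{The estimates.} Fix an entry $x$ at step $h$ with $N$ visits in total, and put $e_n=Q^n(x)-Q^\star(x)$. The update rule can be written as
\[
(H+1)\big(e_n-(z_{n+1}-Q^\star(x))\big)=(H+\lambda+n+1)(e_n-e_{n+1}).
\]
Summing over $0\le n<N$ and rearranging gives
\[
H\sum_{n<N}e_n=(H+1)\sum_{i=1}^N\big(z_i-Q^\star(x)\big)+(H+\lambda)e_0-(H+\lambda+N)e_N .
\]
We have $H\le\lambda$ and $e_0\le H$, and \eqref{eq:inv} gives $-e_N\le\sqrt{\lambda/(N+\lambda)}$. So the last two terms together are at most $H(4\lambda+2\sqrt{\lambda N})$. Summed over the entries at step $h$, the terms $z_i-Q^\star(x)$ add up to $Y_{h+1}+M_h$. Therefore
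\[
E_h\le(1+1/H)(Y_{h+1}+M_h)+6B .
\]

\emph{Telescoping.} Substituting into \eqref{eq:G} gives $G_h\le(1+1/H)Y_{h+1}-Y_h+O(B)$. Multiply by $(1+1/H)^{h-1}\in[1,e]$ and sum over $h$. The terms $Y_h$ telescope, and since $G_h\ge0$ we obtain
\[
\sum_hG_h\le-Y_1+O(HB)\le O(HB).\qedhere
\]
\end{proof}

Theorems~\ref{thm:privacy} and~\ref{thm:regret} both ask only that $\lambda$ be large enough. For centered noise, the requirement for regret implies the requirement for privacy with $\varepsilon=1/(H\sqrt S)$, up to one factor of $\iota$. Substituting gives our main result.

\begin{corollary}\label{cor:main}
Let $C=\max\{C_1,C_2\}$.
\begin{enumerate}
\item[(a)] With $m=0$ and $\lambda=\lceil CH^6S\iota^4\rceil$, Algorithm~\ref{alg} is $\big(1/(H\sqrt S),\delta\big)$-JDP. In every MDP, with probability at least $1-\delta$, its regret is $O\big(H^4S\sqrt{AK}\,\iota^2\big)$.
\item[(b)] Let $\varepsilon\in(0,1]$. With $m=1$ and $\lambda=\lceil CH^4\iota^4/\varepsilon^2\rceil$, Algorithm~\ref{alg} is $(\varepsilon,\delta)$-JDP. In every MDP, with probability at least $1-\delta$, its regret is $O\big(H^3\sqrt{SAK}\,\iota^2/\varepsilon\big)$.
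\end{enumerate}
\end{corollary}

\begin{remark}[The noise is needed for exploration]
The initial value $H$ alone does not give these regret bounds. Remove the noise and take $H=S=1$. Let action 1 pay a Bernoulli reward with mean $1/2+1/\lambda$, and let action 2 always pay $1/2$. The estimate of action 2 never falls below $1/2$. After $n=\lambda^2$ plays of action 1, the initial value has weight $\alpha_n^0=O(\lambda^{-2})$, while the estimate has standard deviation of order $1/\lambda$. By the central limit theorem, for large $\lambda$ this estimate is below $1/2$ with probability at least $c$. Action 1 is then never played again. The expected regret is thus at least $c(K-\lambda^2)/\lambda$, which is nearly linear when $\lambda$ is polylogarithmic in $K$.
\end{remark}

\section{Discussion}

We have shown that one centered Gaussian perturbation can provide both efficient exploration and joint differential privacy in tabular MDPs. Compared with \cite{lu}, the privacy parameter falls from linear in $K$ to $1/(H\sqrt S)$, and the guarantee covers states and actions as well as rewards. The algorithm stores $O(SAH)$ numbers and takes $O(A)$ time per step. No clipping is needed, because the pseudo-count keeps the samples bounded with high probability.

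Our results have three limitations. First, they concern the model-free algorithm. RLSVI recomputes every backup in every episode, so it consults an entry even when that entry is not played, and our charging argument does not apply to it. Second, the powers of $H$ and $\iota$ are not optimized, and we do not know whether centered noise requires the full factor $S$ in \eqref{eq:lambda}. Third, privacy beyond the level that exploration supplies multiplies the regret bound by a factor proportional to $1/\varepsilon$, and Proposition~\ref{prop:tight} shows that a sharper privacy analysis of the centered algorithm cannot avoid this. DP-UCBVI \cite{qiao}, which adds noise designed for privacy and satisfies pure JDP, has the better regret bound for large $K$. Up to logarithms, the bound in Corollary~\ref{cor:main}(b) is smaller when $K\ll S^3A$.

The privacy bound depends on $S$ and $A$ only through $\iota$. A natural next question is whether an incremental algorithm with function approximation can keep both guarantees.

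\appendix
\section{Technical appendix}

\begin{proof}[Proof of Lemma~\ref{lem:alpha}]
We have $1-\alpha_{n+1}=(n+\lambda)/(H+n+1+\lambda)$. Hence $\alpha_n^{i+1}/\alpha_n^i=(H+i+\lambda)/(i+\lambda)\ge1$ for $1\le i<n$, so the largest of these weights is $\alpha_n^n=\alpha_n\le2H/(n+\lambda)$. For the second claim, put $u_n=(H+n+\lambda)\alpha_n^i$. Then $u_i=H+1$ and $u_n-u_{n+1}=H\alpha_n^i$. Summing over $n\ge i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Since $L-1\ge L/2$, we have $\PP(|Z|>L-1)\le2e^{-L^2/8}=2\nu$. A moderate draw has $|Z+m|\le L$, and $L\sigma_n\le1$ by \eqref{eq:param}. By induction over the updates, every estimate at step $h$ lies in $[-(H-h),\,H+2(H-h)]$. Indeed, this interval contains the initial value. It also contains every target, because a target is either a reward (for $h=H$) or the sum of a reward, an estimate at step $h+1$ and a perturbation. Samples differ from estimates by at most one, so they too lie in $[-H,3H]$.
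\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Put $\kappa=\eta_n/(4L)\le1$ and $J=\{Q+\sigma(y+m):|y|\le L\}$. Write a point of $J$ as $Q+\sigma(y+m)=Q'+\sigma'(y'+m)$. Both $|\sigma/\sigma'-1|$ and $|\log(\sigma/\sigma')|$ are at most $1/(n+\lambda)$, and $1/\sigma'\le L\sqrt{2(n+\lambda)/\lambda}$. Therefore
\[
|y'-y|\le\frac{L+1}{n+\lambda}+\frac{\Delta_n}{\sigma'}\le\kappa .
\]
It follows that on $J$,
\[
\Big|\log\frac f{f'}\Big|\le\frac1{n+\lambda}+\frac{|y'^2-y^2|}2\le\frac1{n+\lambda}+\kappa\Big(L+\frac12\Big)\le\frac{\eta_n}2 .
\]
The same bound on $|y'-y|$ shows that $J$ contains all points with $|y'|\le L-1$. So the masses $f(J)$ and $f'(J)$ are both at least $1-2\nu$.

Define $f''=f$ outside $J$ and $f''=f'\cdot f(J)/f'(J)$ on $J$. This is a density. Since $|\log(f(J)/f'(J))|\le\eta_n/2$, we have $|\log(f/f'')|\le\eta_n$ everywhere. Both $f'$ and $f''$ are within total variation distance $2\nu$ of $f'$ conditioned on $J$, so they are within $4\nu$ of each other.
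\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let every user in $U$ return reward $1$ for both actions. Both estimates then stay equal to $1$, so the actions are independent fair coins. Let $U'$ differ from $U$ only in that the first user returns $0$ for action 1. Let $T$ count the users among $2,\dots,\lambda+1$ who receive action 1. Under $U$ we have $T\sim\mathrm{Bin}(\lambda,1/2)$, and the same holds under $U'$ if the first user receives action 2.

With probability $1/2$ the first user in $U'$ receives action 1. While the count $n$ of this action is at most $\lambda$, its estimate is then
\[
1-\alpha_n^1=1-\frac{2(1+\lambda)}{(n+\lambda)(n+\lambda+1)}\le1-\frac1{2\lambda}.
\]
The difference of the two perturbations has variance at most $2/\iota$. So each of the next $\lambda$ users receives action 1 with conditional probability at most $1/2-\gamma$, where $\gamma=c'\sqrt\iota/\lambda$ for a small absolute constant $c'$. In this case $T$ is stochastically dominated by $\mathrm{Bin}(\lambda,1/2-\gamma)$.

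The derivative of $\PP(\mathrm{Bin}(\lambda,p)\le\lambda/2)$ in $p$ is $-\lambda\,\PP(\mathrm{Bin}(\lambda-1,p)=\lfloor\lambda/2\rfloor)$. By Stirling's formula, this is at most $-c''\sqrt\lambda$ when $|p-1/2|\le\gamma\le c'/\sqrt\lambda$. Hence the probability of $\{T\le\lambda/2\}$ is larger under $U'$ than under $U$ by at least $c''\gamma\sqrt\lambda/2$. Under $(\varepsilon,\delta)$-JDP this difference is at most $e^\varepsilon-1+\delta\le2\varepsilon+\delta$, which proves the claim.
\end{proof}

\end{document}
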